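# Runtime Analysis of Evolutionary Algorithms Controlled with Greedy Q-learning on Problems with Arbitrary Extra Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** An optimization problem may come with extra objectives, some of which lead towards the optimum of the target objective while others lead away from it. The EA+RL method lets Q-learning choose among them. Its known runtime guarantees concern particular benchmarks with particular extra objectives.

We prove a guarantee for every integer-valued target and arbitrary, even adversarial, extra objectives. Suppose that the initial Q-value is positive and the discount factor is below one. Then greedy Q-learning over $m$ actions meets the fitness-level bound of the best fitness-dependent choice of elitist actions, up to a factor $O(m\Delta^2\log(m\Delta))$, where $\Delta$ bounds the change of the target in one iteration. The dependence on $m$ is tight up to the logarithm. If either condition on the parameters is dropped, one extra objective can make the expected running time on OneMax infinite.

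We also settle the question left open by Antipov, Buzdalov and Doerr for zero initial values and large discount factors. Their algorithm solves OneMax+ZeroMax in expected time $\frac{2e-1}{e-1}eN\ln N+O(N)$ for every discount factor, including one.

## 1 Introduction

Extra objectives can guide an evolutionary algorithm (EA) where the target objective gives little information, but their usefulness is rarely known in advance. The EA+RL method [8] therefore selects the objective by reinforcement learning (RL) and rewards the learner with the change of the target. The method is meant to use helpful objectives and to withstand harmful ones. This paper determines for which parameters it can be relied on to do so.

### 1.1 Known Results on EA+RL

With randomized local search (RLS), greedy Q-learning optimizes OneMax in time $\Theta(N\log N)$ in the presence of ZeroMax [7], and it profits from OneMax when the target is XdivK [5]. For the $(1+1)$-EA on OneMax+ZeroMax, Antipov, Buzdalov and Doerr [1] proved the upper bound $3.12eN\ln N$. They needed a discount factor $\gamma<1/(N-1)$, which prevents the learner from ever preferring the wrong objective. In their experiments with $\gamma=1$, such wrong preferences did occur, apparently $\Theta(N)$ times, and the algorithm seemed to recover from them. They left these observations unproven.

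Other problems show that recovery can fail. Conflicting objectives can trap EA+RL [9], and random exploration at a constant rate takes exponential time even on OneMax+ZeroMax [6]. The proposed remedies include forbidding any loss of target fitness [13], restarts [2], populations [3] and modified rewards [4]. Each has been analyzed on specific benchmarks, as has a related reinforcement learning hyper-heuristic [12].

### 1.2 Results and Related Ideas

We show that none of these mechanisms is needed to withstand harmful objectives: it suffices to fill the Q-table with a positive constant and to take $\gamma<1$. Theorem 1 carries the fitness-level method [16] over to this algorithm. To our knowledge it is the first runtime bound for EA+RL that allows arbitrary extra objectives and lets them decrease the target. Theorem 2 shows that both conditions are necessary. Theorem 3 proves the observations of [1] for $\gamma=1$ and finds the leading constant.

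The proofs rest on a conservation law for Q-values. Our potential is a weighted form of the sum of Q-values that Koenig and Simmons [11] used in deterministic domains. Optimistic initial values are a classical way to obtain exploration in Markov decision processes [10, 15]. Here the environment need not be Markovian, and the initial value need not overestimate anything. The potential in Lemma 7 follows the product construction for random walks in random environments [14].

## 2 Analyzed Problems and Algorithm

The target $f$ takes values in $\{0,\dots,n\}$, and its maximum is $n$. The *state* is the target value of the current individual. There are $m\ge2$ *actions*.

In EA+RL each action belongs to an objective, one of which is $f$. The action mutates the individual and keeps the offspring if that objective does not decrease. RLS mutates by flipping one random bit out of $N$, and the $(1+1)$-EA flips each bit with probability $1/N$. More generally, we allow an action to be any procedure, possibly depending on the whole history, that changes $f$ by at most $\Delta$, where $1\le\Delta\le n$.

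The algorithm is given in Fig. 1, where $V(s)=\max_aQ(s,a)$. Its parameters are the learning rate $\alpha\in(0,1)$, the discount factor $\gamma\in[0,1]$ and the initial value $q$. The algorithm of [1] has $q=0$. Arithmetic is exact, and $T$ denotes the number of iterations.

1: $X\leftarrow$ initial individual
2: $Q(s,a)\leftarrow q$ for all states $s$ and actions $a$
3: **while** $f(X)<n$ **do**
4: $\quad s\leftarrow f(X)$
5: $\quad a\leftarrow$ a uniformly random maximizer of $Q(s,\cdot)$
6: $\quad X\leftarrow$ result of applying $a$ to $X$
7: $\quad s'\leftarrow f(X)$, $\ r\leftarrow s'-s$
8: $\quad Q(s,a)\leftarrow(1-\alpha)Q(s,a)+\alpha(r+\gamma V(s'))$
9: **end while**

**Fig. 1.** Optimization controlled by greedy Q-learning

An iteration is a *rise* if $r>0$, a *fall* if $r<0$, and *idle* if $r=0$. Rises and falls are *moves*, of *length* $|r|$. An idle iteration multiplies the selected entry of $Q$ by
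$$\rho=1-\alpha(1-\gamma).$$

We make one assumption. For each value $s<n$ of $f$ there is a *safe action* $a_s$. When applied in state $s$, after any history, it never decreases $f$, and it increases $f$ with probability at least $p_s>0$. The learner does not know $a_s$, and this action may be harmful in other states.

Always applying $a_s$ gives the fitness-level bound $\sum_s1/p_s$. In EA+RL one can take the target objective as $a_s$, with any valid lower bounds $p_s>0$ on the improvement probabilities of the plain EA.

## 3 Conservation Lemma

In general the learner can be led to prefer a harmful action. The next lemma limits the damage on every run. For $\gamma<1$ and $q\ge0$, put
$$\kappa=\frac{\alpha(1-\gamma)}8,\qquad B=m\Big(\Delta+\frac q\alpha\Big),\qquad K=\frac{3\Delta B}{\kappa^2}.$$

**Lemma 1 (Conservation lemma).** *Let $\gamma<1$ and $q\ge0$. Let $w(0),\dots,w(n)$ be positive weights with sum $W$ such that $w(i)\le(1+\kappa)w(j)$ whenever $|i-j|\le\Delta$. Then every run satisfies*
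$$\sum_{\text{moves }s\to s'}w(s)\,|s'-s|\le\frac{BW}\kappa .$$
*In particular, there are at most $(n+1)B/\kappa$ moves, and at most $K$ of them start in any one state.*

*Proof.* By induction, the entries of safe actions stay non-negative, so $V\ge0$ throughout. Hence a negative entry is never selected again.

Fix a finite prefix of the run. Let $Z^+$ and $Z^-$ be the sums of $w(s)|r|$ over its rises and its falls, and let $Z=Z^++Z^-$. Let $G$ be the sum over its moves of $w(s')V(s')$, each term evaluated at the time of the move. We derive three inequalities.

First, a move changes $\sum_{j<s}w(j)$ by $w(s)r$, up to an error of at most $\kappa w(s)|r|$. These changes telescope, so
$$|Z^+-Z^-|\le W+\kappa Z.\tag{1}$$

Second, a rise from $s$ leaves $V(s)\ge\alpha r$. This value is unchanged until the next arrival at $s$, when it is counted in $G$. For each $s$, at most one rise has no later arrival. Therefore
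$$Z^+\le G/\alpha+\Delta W.\tag{2}$$

Third, write $v^+=\max(v,0)$ and consider the potential
$$\Psi=\sum_{j,a}w(j)\,Q(j,a)^+-\alpha\,w(s)V(s),$$
where $s$ is the current state. It is non-negative and starts at no more than $mqW$. An idle iteration lowers the selected entry by some amount and lowers $V(s)$ by at most that amount, so it does not increase $\Psi$.

A move changes the selected entry by $\alpha(r+\gamma V(s')-V(s))$. If the entry stays non-negative, the terms with $V(s)$ cancel, and $\Psi$ changes by
$$\alpha w(s)r-\alpha\big(w(s')-\gamma w(s)\big)V(s')\le\alpha w(s)r-7\kappa\,w(s')V(s').$$
Here we used $1-\gamma(1+\kappa)\ge\frac78(1-\gamma)$. If the entry becomes negative, it is at least $-\alpha\Delta$, so the change is larger by at most $\alpha\Delta w(s)$. This happens at most $m-1$ times per state. Summing and applying (1), we get
$$7\kappa G\le mqW+\alpha(W+\kappa Z)+\alpha(m-1)\Delta W\le\alpha(BW+\kappa Z).\tag{3}$$

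Since $Z=2Z^+-(Z^+-Z^-)$ and $\kappa\le1/8$, inequalities (1)–(3) give
$$Z\le\frac{2BW}{7\kappa}+3\Delta W+\Big(\frac27+\frac18\Big)Z.$$
As $3\Delta\le3B/(16\kappa)$, this implies $Z\le\frac{53}{66}BW/\kappa$.

The bound on all moves is the case $w\equiv1$. For the moves from one state $s$, take $w(j)=(1+\kappa)^{-|j-s|/\Delta}$. Then $w(s)=1$ and $W\le1+2\Delta/\ln(1+\kappa)\le3\Delta/\kappa$. □

## 4 Fitness-Level Analysis

### 4.1 Upper Bound

By Lemma 1, a learner with $\gamma<1$ can only fail by standing still. Positive initial values rule this out, because an action that keeps idling decays until it drops below the safe one.

**Theorem 1.** *Fix $\alpha\in(0,1)$, $\gamma\in[0,1)$ and $q>0$. For every target, every set of actions and every choice of safe actions,*
$$E[T]=O\Big(m\Delta^2\log(m\Delta)\sum_s\frac1{p_s}\Big)\qquad\text{and}\qquad E[T]=O\Big(\frac{mn\Delta\log(mn)}{\min_sp_s}\Big).$$
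*The implied constants depend only on $\alpha$, $\gamma$ and $q$.*

*Proof.* By induction, no entry exceeds $Q_{\max}=\max\{q,\Delta/(1-\gamma)\}$. Put
$$\lambda=\frac{\ln(Q_{\max}/\min\{q,\alpha\})}{\ln(1/\rho)}=O(\log(2\Delta)).$$

Fix a state $s$. For each action, list its uses in $s$ in order, and call a maximal sequence of idle uses in this list a *streak*. Let $J_s$ be the length of the longest streak of $a_s$. By Lemma 1, this action has at most $K+1$ streaks in $s$, so
$$\Pr[J_s\ge j]\le(K+1)e^{-p_sj},\qquad E[J_s]\le\frac{1+\ln(K+1)}{p_s}.\tag{4}$$

The entry $Q(s,a_s)$ starts at $q$ and is at least $\alpha$ after each of its rises. Thus it is always at least $\min\{q,\alpha\}\rho^{J_s}$. Just before the $j$-th use in a streak of any action, the entry of that action is at most $Q_{\max}\rho^{j-1}$. Greedy selection therefore forces $j\le1+\lambda+J_s$.

State $s$ has at most $K$ moves and at most $K+m\le2K$ streaks. Hence
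$$T\le2K\sum_s(2+\lambda+J_s),\tag{5}$$
and the first bound follows from (4) and $K=O(m\Delta^2)$.

For the second bound, put $K'=(n+1)B/\kappa$. The whole run has at most $K'$ moves and $2K'$ streaks, so $T\le2K'(2+\lambda+\max_sJ_s)$. As in (4), $E[\max_sJ_s]\le(1+\ln(2K'))/\min_sp_s$. □

### 4.2 Examples

**Corollary 1.** *Take parameters as in Theorem 1 and $m$ objectives. The objectives not named below may be arbitrary and may change in every iteration.*

1. *With target OneMax and RLS, $E[T]=O(m\log m\cdot N\log N)$.*
2. *With target OneMax, the $(1+1)$-EA and $m\le N^{O(1)}$, $E[T]=O(mN\log^4N)$.*
3. *Let the target be $\mathrm{XdivK}=\lfloor\mathrm{OneMax}/k\rfloor$ with $k\mid N$, let OneMax be among the objectives, and let an action consist of $2kN$ steps of RLS on one objective. Then the expected number of evaluations is $O(mN^3\log(mN))$, for every $k$.*

For comparison with the last item, RLS alone needs $\Omega(N^k)$ evaluations for constant $k$ [5].

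*Proof.* In the first case, $\Delta=1$ and $p_s=(N-s)/N$.

In the second case, couple the run with one that rejects all mutations of more than $\Delta=\lceil\ln N\rceil$ bits. That run has $p_s=(N-s)/(eN)$, so its length $T'$ satisfies the stated bound. The two runs differ with probability at most $E[T']/\Delta!$, which is superpolynomially small. By (4) and (5) with $\Delta=N$, $E[T^2]$ is polynomial. The Cauchy–Schwarz inequality gives $E[T]\le E[T']+o(1)$.

In the third case, the OneMax action is safe, with $p_s=1/2$ by Markov's inequality. Apply the second bound of Theorem 1 with $\Delta=n=N/k$. □

### 4.3 Lower Bounds

Traps for $q=0$ were found in [9]. The following one works for all parameters not covered by Theorem 1.

**Theorem 2.** *Let the target be OneMax with $N\ge3$, and start from the all-zero string.*

1. *If $q\le0$ or $\gamma=1$, there is a single extra objective for which $\Pr[T=\infty]>0$, both for RLS and for the $(1+1)$-EA.*
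2. *If $q>0$ and $\gamma<1$, RLS with $m-1$ copies of ZeroMax has $E[T]=\Omega(mN\log N)$.*

*Proof.* For the first claim, let $g$ count the positions that agree with $010\dots0$. With positive probability the run begins with
$$000\dots0\xrightarrow{f}100\dots0\xrightarrow{g}110\dots0\xrightarrow{g}010\dots0.$$
The state is now 1, and $Q(1,g)=q+\alpha(1-(1-\gamma)q)>q=Q(1,f)$. The individual is the unique maximum of $g$, so each further use of $g$ only multiplies $Q(1,g)$ by $\rho$. If $q\le0$ or $\rho=1$, this entry stays above $q$ forever.

For the second claim, fix a state $s$ with $N/2\le s<N$, and sample in advance the mutation for the first use of each action in $s$. With probability at least $1/2$, the first use of OneMax is idle. Its entry then drops below $q$, so every copy of ZeroMax is tried in $s$ before the run passes $s$.

Each of these first tries is a fall with probability at least $1/2$, independently. Thus the expected number of falls from $s$ is at least $(m-1)/4$. Undoing one takes at least $N/(N-s+1)$ expected iterations in state $s-1$. Summing over $s$ proves the claim. □

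## 5 Transition Probabilities and Forecasts

From now on we study the algorithm of [1]: the $(1+1)$-EA started at the all-zero string, with $q=0$ and actions $1$ (OneMax) and $0$ (ZeroMax). The rate $\alpha$ is fixed, $N$ is large, and $\gamma\in[0,1]$ may depend on $N$. The letters $C$ and $c$ denote positive constants that depend only on $\alpha$ and may change between occurrences.

At $\gamma=1$ the Q-values do not decay, and Lemma 1 does not apply. We will instead use the fact that the update averages them.

### 5.1 Bounds on Transition Probabilities

Let $P^{s,t}$ be the probability that mutation turns $s$ one-bits into $t$ one-bits. Put $x_t=t/(N-1)$ and $y_t=(N-t)/(N-1)$. Given the past and the direction of a move from $s$, its endpoint $t$ has probability proportional to $P^{s,t}$.

**Lemma 2.** *For $s<t<N$ we have $P^{s,t+1}\le\frac{y_t}{t-s+1}P^{s,t}$. Consequently, a rise from $s$ that reaches at least $t$ passes $t$ with probability at most $\frac{y_t}{t-s+1}$. A rise from $s$ ends at $v>s$ with probability at least*
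$$\frac12\prod_{s<t<v}\frac{y_t}{t-s+1}.$$
*The symmetric statements hold for falls, with factors $\frac{x_t}{s-t+1}$. In particular, a fall has length at least $j$ with probability at most $1/j!$.*

*Proof.* For $t>s$,
$$P^{s,t}=\Big(1-\frac1N\Big)^N\sum_{k\ge0}\binom{N-s}{t-s+k}\binom sk(N-1)^{-(t-s+2k)}.$$
Replacing $t$ by $t+1$ multiplies a nonzero term by $\frac{N-t-k}{(t-s+k+1)(N-1)}\le\frac{y_t}{t-s+1}$, with equality for $k=0$. This bound decreases in $t$, which gives the statement about passing $t$.

Let $S^{s,t}$ be the term with $k=0$. By [1, Theorem 1], $S^{s,t}\le P^{s,t}\le\frac87S^{s,t}$. Hence $\sum_{t>s}P^{s,t}\le\frac87(e-1)S^{s,s+1}\le2S^{s,s+1}$, and the lower bound follows. Complementing all bits gives the statements for falls. □

### 5.2 Records

We always have $Q(s,1)\ge0$. At most one entry of a state is positive, since a non-positive entry is never selected beside a positive one (compare [4, Lemma 4]). So each state is of one of three types:

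- *unlearned*, if both entries are zero;
- *learned*, if $Q(s,1)>Q(s,0)$;
- *mislearned*, if $Q(s,0)>Q(s,1)$.

Idle iterations preserve the type, and learned states stay learned. An iteration in a mislearned state is a *false query* in the sense of [1].

The run ends almost surely. Indeed, a rise can end at $N$, a fall can end at $0$, and state $0$ is never mislearned.

A state is a *record* if it is visited before all higher states, and *skipped* otherwise. Skipped states may be visited later. For a record $M<N$, *epoch $M$* lasts from the first arrival at $M$ to the first arrival above $M$.

Let $\ell(t)$ be the largest record not exceeding $t$. Define $\sigma_t=0$ for records and
$$\sigma_t=\ln\frac{t-\ell(t)+1}{y_t}\ge\ln2$$
for skipped states. For an interval $J$, let $\sigma(J)$ be the sum of $\sigma_t$ over the states in $J$.

Let $\mathcal G_t$ consist of the history before the first move that ends above $t$, together with the fact that this move ends above $t$. These $\sigma$-fields increase with $t$, and $\mathcal G_t$ determines the records up to $t$. The first move above $t-1$ starts at or below $\ell(t-1)$. So Lemma 2 gives, for $0<t<N$,
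$$\Pr[t\text{ is skipped}\mid\mathcal G_{t-1}]\le\frac{y_t}{t-\ell(t-1)+1}\le\frac12,\qquad E[e^{\sigma_t}\mid\mathcal G_{t-1}]\le2.\tag{6}$$

### 5.3 Forecasts

Call $U(s)=s+V(s)\ge s$ the *forecast* of $s$. Idle iterations do not increase it. After a move $s\to s'$, the updated entry plus $s$ is at most
$$\bar u=(1-\alpha)U(s)+\alpha U(s'),$$
while the other entry is non-positive. So the new forecast of $s$ is at most $\max\{s,\bar u\}$.

If $\bar u<s$, the move is a fall and makes $s$ learned. We call it the *final fall* of $s$ and denote its length by $\delta_s$. We set $\delta_s=0$ if there is no such fall in the part of the run under consideration. Note that $\bar u\ge s-\delta_s$ in a final fall.

If $M$ is the highest state visited so far, induction shows that $U(s)<M$ for $s<M$, and that $U(s)=s$ for $s\ge M$. In particular, a fall from $M$ is final. Hence *every record is learned once it has been left*.

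*Time $i$* is the moment just after the $i$-th move. We write $s_i$ for the state at that time and $u_i$ for its forecast.

**Lemma 3.** *Let $\theta\le M$ be integers. As long as the run has not moved above $M$,*
$$\sum_s\big((U(s)-\theta)^+-(s-\theta)^+\big)\le M-\theta+\sum_{\theta<s\le M}\min\{\delta_s,s-\theta\},\tag{7}$$
$$\sum_i\big((u_{i+1}-\theta)^+-(u_i-\theta)^+\big)^2\le C(M-\theta)^3.\tag{8}$$

*Proof.* Let $\varphi(v)$ be $(v-\theta)^+$ or its square, let $u$ be the forecast of the current state, and put
$$\Psi_\varphi=\sum_s\big(\varphi(U(s))-\varphi(s)\big)-\alpha\varphi(u).$$
Initially $\Psi_\varphi\le0$. Idle iterations that lower $u$ from $u_i$ to $u^*$ decrease it by $(1-\alpha)(\varphi(u_i)-\varphi(u^*))$. The following move changes it by at most
$$\varphi(\bar u)-(1-\alpha)\varphi(u^*)-\alpha\varphi(u_{i+1}),\tag{9}$$
plus $\varphi(s)-\varphi(s-\delta_s)$ if the move is the final fall of $s$. Expression (9) is non-positive by convexity. With the first choice of $\varphi$, this proves (7).

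For the second choice, let $h_i,h^*,h_{i+1}$ be the values of $(v-\theta)^+$ at $u_i,u^*,u_{i+1}$. The idle iterations decrease $\Psi_\varphi$ by at least $(1-\alpha)(h_i-h^*)^2$, and (9) is at most $-\alpha(1-\alpha)(h^*-h_{i+1})^2$. Together these decreases are at least $\frac12\alpha(1-\alpha)(h_i-h_{i+1})^2$. Final falls add at most $(M-\theta)^3$ in total, and $\Psi_\varphi\ge-(M-\theta)^2$. This proves (8). □

By (8), a long epoch must spend most of its moves where the forecasts are almost constant. Let $I_i$ be the largest interval of states that contains $s_i$, does not extend above the current record, and satisfies $|U-u_i|\le1$ at time $i$.

**Lemma 4.** *If the run has not moved above $M$ by time $i$, and $I_i=[a,b]$, then*
$$|I_i|\le C(M-b+1)\qquad\text{and}\qquad|I_i|^2\le C\Big(M-b+1+\sum_{b<s\le M}\delta_s\Big).$$

*Proof.* Put $k=|I_i|$, $j=\lfloor k/2\rfloor$ and $\theta=b-j$. On $I_i$ we have $U\ge U(b)-2\ge b-2$. All terms on the left of (7) are non-negative, so their sum is at least $k(j-2)-j(j+1)/2$. On the right, the states in $(\theta,b]$ contribute at most $j(j+1)/2$. Therefore
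$$\frac{k^2-1}4-3k\le M-b+\sum_{b<s\le M}\min\{\delta_s,\,M-b+k\}.$$
Each claim follows by using one of the two terms in the minimum. □

**Lemma 5.** *Suppose that time $i$ is not the first visit of a record. Let $I_i=[a,b]$, $k=|I_i|$ and*
$$z_i=\min\big\{3k+\sigma\big(I_i\cap(\ell(s_i),b]\big),\ 2k\ln(4k)\big\}.$$
*With conditional probability at least $e^{-z_i}$, the run leaves $I_i$ within $2k$ moves and does so by a move to $a-1$ or $b+1$.*

*Proof.* We prescribe the moves, always in a direction that has probability at least $1/2$. By Lemma 2, each prescribed move has probability at least $1/4$ times the factors of the states it jumps over.

For the first term, step down by one as long as a fall is the likelier direction, stopping if $a-1$ is reached. Since the records are learned, this does not go below $\ell(s_i)$. Then rise to each higher record of $I_i$ in turn, and finally to $b+1$. This takes at most $2k$ moves. Every state $t$ jumped over is a skipped state in $I_i\cap(\ell(s_i),b]$, and its factor is at least $e^{-\sigma_t}$.

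For the second term, first suppose that $y_t\ge1/(4k)$ on $I_i$. Step down as before, and then rise directly to $b+1$. This has probability at least $4^{-k}(4k^2)^{-k}=(4k)^{-2k}$.

Otherwise some $t\in I_i$ has $1/(N-1)\le y_t<1/(4k)$. Then $k<(N-1)/4$ and $t>N-(N-1)/4$, so $a>N/2$. Hence $x_t\ge1/2$ throughout $I_i$, and the mirrored prescription works. □

## 6 Drift Analysis

### 6.1 Depth of an Epoch

The next lemma holds whatever directions the skipped states choose.

**Lemma 6.** *For $0\le b<M<N$,*
$$\Pr\big[M\text{ is a record and epoch }M\text{ visits }[0,b]\ \big|\ \mathcal G_b\big]\le Ce^{-c(M-b)}.$$

*Proof.* For a record $v<N$, let $g_v$ be the distance to the next record. Call $[v,v+g_v)$ the *block* of $v$, and let $\bar\sigma_v=\sigma([v,v+g_v))$. Put $\mu_v=3$ if $g_v=1$, and $\mu_v=e^{-\bar\sigma_v}/6$ otherwise.

*The potential.* Condition on the run up to its arrival at the record $M$. We assign a number $D_v$ to each record $v<M$, and write $D^-_v$ for the number of the record preceding $v$. These numbers are determined by
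$$D^-_M=1,\qquad D^-_v=\mu_vD_v/x_v\quad(0<v<M).$$
Let $H_v$ be the sum of $D_{v'}$ over the records $v'\in[v,M)$. Define $h=0$ on $[M,N]$ and $h(v)=H_v$ on the lower records. On the skipped states in the block of $v$, define $h=H_v+\beta_v$, where
$$\beta_v=0.36\,e^{-\bar\sigma_v}D_v\le0.18D_v.$$
For $v>0$ this equals $2.16\,x_vD^-_v$. We check that $h$ is a supermartingale during the epoch, after its first move.

*Rises.* Consider a rise from the block of $v$ that ends in the block of a record $v'$ with $v<v'<M$. By Lemma 2, it ends in a skipped state with conditional probability at most $y_{v'}/2$. For large $N$ we have $1.08\,x_{v'}y_{v'}\le0.28$. So the conditional mean of $h$ is at most
$$H_{v'}+0.28D^-_{v'}\le H_v-0.72D_v.$$
The last bound also holds if the rise ends in $[M,N]$.

A rise from a skipped state that stays in its block does not change $h$, so all rises from skipped states are covered. The same bound covers records with $g_v=1$. A rise from a record with $g_v\ge2$ leaves the block with probability at least $e^{-\bar\sigma_v}/2$. Its drift is thus at most $\beta_v-0.36e^{-\bar\sigma_v}D_v=0$.

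*Falls.* After the first move, falls start only in skipped states. Consider one from the block of $v$. If it ends above $v$, then $h$ is unchanged, and if $v=0$, then $h$ cannot increase. Otherwise condition on the endpoint $s'$ being at most $v$. We have
$$h(s')\le H_v+1.18\sum_{\text{records }t\in(s',v]}D^-_t.$$
For a record $t=v-j+1\ge1$,
$$\Pr[s'<t]\le\frac{x_t\cdots x_v}{(j+1)!},\qquad D^-_t\le\frac{3^{j-1}D^-_v}{x_t\cdots x_{v-1}}.$$
Since $1.18\sum_{j\ge1}3^{j-1}/(j+1)!=1.18(e^3-4)/9<2.16$, the mean of $h(s')$ is at most $H_v+\beta_v$, as required.

The same computation bounds the mean of $h$ after the first move of the epoch by $1.18\sum_{j\ge1}3^{j-1}/j!<8$. Let $v^*$ be the first record above $b$. On $[0,b]$ we have $h\ge D^-_{v^*}$. By the maximal inequality, the epoch visits $[0,b]$ with probability at most
$$\min\Big\{1,\ 8\prod_{\text{records }v\in[v^*,M)}\frac{x_v}{\mu_v}\Big\}.\tag{10}$$

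*Averaging over the records.* Condition on the run up to its arrival at a record $v$ with $0<v<N$, and put $\pi_j=y_{v+j}/(j+1)$. By (6), $\Pr[g_v>j]\le\pi_1\cdots\pi_j\le1/(j+1)!$. Hence $E[g_v]\le e-1$ and
$$E[\bar\sigma_v]\le\sum_{j\ge1}\pi_1\cdots\pi_{j-1}\cdot\pi_j\ln\frac1{\pi_j}\le\frac1e\sum_{j\ge1}\frac1{j!}=1-\frac1e.$$
Let $\xi_v=\ln\mu_v+1-x_v-g_v/100$. Since $\pi_1=(1-x_v)/2$,
$$E[\xi_v]\ge\ln3-(1-x_v)\Big(\frac{\ln18}2-1\Big)-1+\frac1e-\frac{e-1}{100}\ge\frac1e-\frac{\ln2}2-\frac{e-1}{100}>0.004.$$

Moreover, $|\xi_v|\le3+2\bar\sigma_v$ and $E[e^{\bar\sigma_v/2}]\le\sum_j(j!)^{-1/2}$. By Taylor expansion there is an absolute constant $\eta\in(0,1)$ with $E[e^{-\eta\xi_v}]\le1$. The products of these variables over successive records therefore form a supermartingale.

Using $\ln(1/x_v)\ge1-x_v$, we bound (10) by
$$8\,e^{-\eta(M-v^*)/100}\prod_{\text{records }v\in[v^*,M)}e^{-\eta\xi_v}.$$
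Given the run up to $v^*$, the product has mean at most one. Finally, (6) gives $\Pr[v^*=b+j\mid\mathcal G_b]\le2^{1-j}$. Summing over $j$ proves the lemma. □

### 6.2 Number of Moves in an Epoch

Let $\nu_M$ be the number of moves in epoch $M$, with $\nu_M=0$ if $M$ is skipped.

An interval that delays the run for $e^A$ moves has probability at most about $e^{-A}$, by (6). This alone is too weak to bound the expectation. We show that such an interval also requires a second unlikely event in the states above it.

**Lemma 7.** *There is a constant $p>1$ such that $E[\nu_M^p]\le C$ for all $M<N$.*

*Proof.* It suffices to show that $\Pr[\nu_M>e^A]\le e^{-(1+c)A}$ for all $A$ above some constant. Consider the run up to and including its first move above $M$. Let $L=\lceil C_1A\rceil$ for a large constant $C_1$. Call a time $i$ before that move *relevant* if $s_i\ge M-L$ and $i$ is not the first visit of a record.

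*Step 1: three likely events.* Each of the following events fails with probability $O(e^{-2A})$.

**(E1)** Epoch $M$ visits no state below $M-L$, and $\sigma((M-L,M])\le CA$.

This follows from Lemma 6, and from (6) with Markov's inequality.

**(E2)** For each integer $z\in[0,A^2]$, at most $A^7e^z$ relevant times have $z_i\le z$.

By Lemma 4, all relevant times satisfy $2|I_i|\le\Lambda$ for some fixed $\Lambda=\lceil CA\rceil$. Put $\theta=M-L-1$. Call the move from time $j$ to time $j+1$ *productive* if it reaches a new record of at least $M-L$, or if $(u_j-\theta)^+$ and $(u_{j+1}-\theta)^+$ differ by at least $1/\Lambda$. By (8), there are at most $CA^5$ productive moves.

Suppose that the event of Lemma 5 follows a relevant time $i$. The run then reaches either a new record or a state whose forecast differs from $u_i$ by more than one. That forecast has not changed since time $i$, because the state has not been visited. As $u_i\ge\theta+1$, one of the next $\Lambda$ moves is productive.

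Among the relevant times with $z_i\le z$, greedily select times at least $\Lambda$ apart. Each starts a separate trial that yields a productive move with conditional probability at least $e^{-z}$. If (E2) fails for $z$, then the first $\lceil A^7e^z/\Lambda\rceil$ trials contain at most $CA^5$ successes. By the Chernoff bound this has probability at most $e^{-cA^6}$. A union bound over $z$ proves the claim.

To state the third event, sample in advance the lengths $k_{s,1},k_{s,2},\dots$ of the successive falls from each state $s\ge1$. They are all independent. Put $X_s=\sup_j\big(\ln(k_{s,j}!)-2\ln j\big)\ge0$.

**(E3)** $\sum_{M-L<s\le M}X_s\le CA$.

By Lemma 2, $\Pr[X_s>z]\le\sum_jj^{-2}e^{-z}\le2e^{-z}$. Hence $E[e^{X_s/2}]\le3$, and Markov's inequality applies.

*Step 2: the structure of a long epoch.* Assume (E1)–(E3) and $\nu_M>e^A$. By (E1) and (E2), some relevant time $i$ of the epoch has
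$$z_i\ge A-9\ln A.\tag{11}$$
Write $I_i=[a,b]$ and $R=M-b+\sigma((b,M])$. By (E1), $R\le CA$. Let $k$ be the largest $|I_j|$ over the relevant times $j$ with $\max I_j\ge b$. Then $|I_i|\le k\le CA$.

For $s\in(b,M]$, let $F_s$ be the number of falls from $s$, or one if there are none. For a record, $F_s=1$. Every arrival at a skipped $s$ is a relevant time whose interval has size at most $k$. By (E2),
$$\ln F_s\le8\ln A+\min\big\{3k+\sigma\big((\ell(s),\min\{s+k,M\}]\big),\ 2k\ln(4k)\big\}.$$

If $\sigma_s>\frac12\ln A$, the second term in the minimum is at most $Ck\sigma_s$. Otherwise $s-\ell(s)\le\sqrt A$, and $\sigma((\ell(s),s])\le\sqrt A\ln A$ because $\sigma_t$ increases within a block. In every case,
$$\ln F_s\le C\sqrt A\ln A+Ck(1+\sigma_s)+\sigma\big((s,\min\{s+k,M\}]\big).$$
Summing over $s\in(b,M]$ gives $\sum_s\ln F_s\le CA^{3/2}\ln A+CkR$.

The inequality $e^{\sqrt A}\ge A^{\delta/2}/\delta!$ implies
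$$\tfrac12\delta_s\ln A\le\ln(\delta_s!)+\sqrt A\le2\ln F_s+X_s+\sqrt A.$$
With (E3), we get $\sum_{b<s\le M}\delta_s\le C(A^{3/2}+kR/\ln A)$. Applying Lemma 4 to an interval that attains $k$ yields $k^2\le C(A^{3/2}+kR/\ln A)$. Therefore
$$k\le C\Big(A^{3/4}+\frac R{\ln A}\Big)\le\frac{CA}{\ln A}.$$

Both terms in the definition of $z_i$ are bounded below by (11). It follows that, for some constant $c_1>0$,
$$b-a\le\frac{CA}{\ln A},\qquad\sigma([a,b])\ge A-\frac{CA}{\ln A},\qquad R\ge c_1A.\tag{12}$$
In addition, the epoch visits $[0,b]$, since $s_i\le b$.

*Step 3: the probability of this structure.* There are $O(A^2)$ possible pairs $(a,b)$. Fix one. The second condition in (12) is determined by $\mathcal G_b$. By (6), its probability is at most
$$2^{b-a+1}e^{-A+CA/\ln A}=e^{-A+o(A)}.$$

Now condition on $\mathcal G_b$. If $M-b\ge c_1A/2$, the visit to $[0,b]$ has probability at most $Ce^{-cA}$ by Lemma 6. Otherwise (12) requires $\sigma((b,M])\ge c_1A/2$, which by (6) has probability at most $(2/e)^{c_1A/2}$. Multiplying and summing over the pairs completes the proof. □

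### 6.3 Running Time

**Theorem 3.** *Fix $\alpha\in(0,1)$. Uniformly in $\gamma\in[0,1]$, the $(1+1)$-EA controlled by greedy Q-learning with $q=0$ solves OneMax+ZeroMax in expected time*
$$\frac{2e-1}{e-1}\,eN\ln N+O(N)\approx2.582\,eN\ln N.$$
*The expected number of false queries is $O(N)$. It is $\Theta(N)$ for every fixed $\gamma\in(0,1]$.*

*Proof.* Put $P_s^\uparrow=\sum_{t>s}P^{s,t}$ and $P_s^\downarrow=\sum_{t<s}P^{s,t}$. Then
$$\frac{N-s}{eN}\le P_s^\uparrow\le\frac{N-s}N,\qquad\frac s{eN}\le P_s^\downarrow\le\frac sN.$$
Charge each arrival at a state with the expected number of iterations until the next move. The expected total charge is $E[T]$. Let $\varepsilon=(1-1/p)/2$, with $p$ from Lemma 7.

*Unlearned states.* The charge is $2/(P_s^\uparrow+P_s^\downarrow)\le2e$. By Lemma 7, these charges total $O(N)$ in expectation.

*Mislearned states.* Let $M-Z_M$ be the lowest state of epoch $M$, with $Z_M=0$ if $M$ is skipped. By Lemma 6, every moment of $Z_M$ is bounded. A mislearned state $s$ of the epoch satisfies $1\le s<M$, so its charge is at most $eN/s\le(eN/M)(1+Z_M)$.

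Such a state is visited only if the epoch begins with a fall, which has probability at most $eM/N$. By Hölder's inequality and Lemma 7, the epoch contributes at most $C(N/M)^{1-\varepsilon}$. The sum over $M$ is $O(N)$. This is also the upper bound on false queries.

*Learned states.* Let $M\ge1$, $d=N-M$ and $k=k_{M,1}$. The pre-sampled length $k$ is independent of the run before its first fall from $M$. Call $M$ *regular* if

- the states $M-k,\dots,M$ are all records,
- epoch $M$ begins with a fall, and
- the next $k+1$ moves are rises of length one.

By (6) and Lemma 2, $M$ is irregular with probability at most $C\,E[(k+1)(d+k)]/N\le Cd/N$.

For regular $M$, the charges of learned states in the epoch sum to $Y_M=\sum_{j=0}^k1/P^\uparrow_{M-j}$. In all cases they sum to at most $\nu_MeN/d$, and $Y_M\le(k+1)eN/d$. By Hölder's inequality, replacing them by $Y_M$ changes the expectation by at most $C(N/d)^{1-\varepsilon}$. These errors sum to $O(N)$.

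An improving mutation flips either a single zero-bit and nothing else, or at least two zero-bits. So $P^\uparrow_{N-d}=\frac d{eN}(1+O(d/N))$, which gives
$$Y_M=(k+1)\frac{eN}d+O\big((k+1)^2(1+N/d^2)\big).$$

The net loss of one-bits in a mutation at $M$ is a $\mathrm{Bin}(M,1/N)$ variable minus an independent $\mathrm{Bin}(d,1/N)$ variable. Its positive part has mean $1+O(d/N)$, and it is positive with probability $1-1/e+O(d/N)$. Since also $E[k]\le e-1$, we get $E[k]=\frac e{e-1}+O(d/N)$. Therefore
$$E[T]=\Big(1+\frac e{e-1}\Big)\sum_{d=1}^{N-1}\frac{eN}d+O(N),$$
which is the stated formula.

*Lower bound on false queries.* Fix $\gamma>0$ and an integer $j$ with $\alpha\gamma j>1$. Each $M\in[N/3,2N/3]$ is a record with probability at least $1/2$. If it is, then with probability $\Omega(1)$ the next four moves are
$$M\to M+j\to M+1\to M\to M+1.$$
The first move sets $V(M)=\alpha j$, and the third sets $Q(M+1,0)=\alpha(\alpha\gamma j-1)>0$. So the fourth is followed by a false query in state $M+1$. Summing over $M$ gives $\Omega(N)$. □

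## 7 Comparison with Experiments

Table 1 compares Theorem 3 with the averages published in [1]. We ran no new experiments. The residual is the measured running time minus $\frac{2e-1}{e-1}eN\ln N$.

**Table 1.** The measurements of [1], divided by $N$.

| $N$ | Residual, $\gamma=1/N$ | Residual, $\gamma=1$ | False queries, $\gamma=1$ |
|---|---|---|---|
| $10^3$ | $-9.4$ | $-9.2$ | $0.0083$ |
| $10^4$ | $-8.8$ | $-10.0$ | $0.0074$ |
| $10^5$ | $-8.6$ | $-9.7$ | $0.0078$ |
| $10^6$ | $-9.7$ | $-10.5$ | $0.0076$ |

All three columns are nearly constant, in agreement with the theorem. A linear term of about $-10N$ would also explain why $2eN\ln N$ fits the data at moderate sizes and fails at larger ones.

## 8 Conclusion

Greedy Q-learning withstands arbitrary extra objectives exactly when its initial value is positive and its discount factor is below one. In that case it inherits the fitness-level bound of every fitness-dependent choice of safe actions, at a price almost linear in the number of actions. On OneMax+ZeroMax, the original algorithm with zero initial values recovers from its mistakes even without discounting, and the discount factor affects the expected running time by only $O(N)$.

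Two questions remain. We do not know whether the factor $\Delta^2$ in Theorem 1 can be reduced. The theorem also compares the learner only with actions that never lose target fitness, so it gives no speed-up where a helpful objective must cross a valley of the target, as on Jump [2, 4].
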